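# Federated Causal Inference in Data Sets with Shared Patients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of federated estimators usually assumes that no patient appears in two data sets. This paper removes that assumption for a fixed number $D$ of data sets with a common patient identifier. Under regular, correctly specified parametric outcome models, with unknown dependence among a patient's records, one upload yields an asymptotically normal estimator and a consistent variance estimator. The number of summaries may grow arbitrarily slowly. If covariates and membership are exogenous, the estimator is locally asymptotically minimax among all interactive protocols that exchange $o(N)$ bits about $N$ individuals. This lower bound requires either a positivity condition or the loss of a slowly vanishing fraction of records. For duplicated records, the optimal variance is at most $(D+1)^2/(4D)$ times that of the de-duplicated pooled estimator, and the constant is sharp. Under standard estimating-equation conditions, we also obtain valid variances for federated IPW-MLE and AIPW.

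**Keywords:** Causal Inference, Federated Learning, Shared Patients, Efficiency Bounds

## 1 Introduction

A patient can appear in several hospital systems, registries and claims databases. Rules that prevent these sources from pooling records often prevent them from learning whom they share as well. Their summaries are then dependent, to an unknown extent.

Xiong et al. (2021) federate the maximum likelihood estimator (MLE), its inverse propensity-weighted version (IPW-MLE) and the augmented inverse propensity-weighted estimator (AIPW). Their Theorems 1–3 show that summaries reproduce the limit distribution of the pooled analysis and give valid confidence intervals. The proofs use independence between data sets, and both conclusions can fail without it. With two data sets and one patient in three recorded in both, a nominal 95% interval can have limiting coverage of 89% (Section 5).

Three literatures are relevant. The first extends federated inference to surrogate likelihoods (Jordan et al., 2019; Duan et al., 2022), heterogeneous causal studies (Han et al., 2023; Guo et al., 2024) and higher-order summaries (Montagnani et al., 2026; Zhang, 2026). It concerns sites with separate subjects.

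The second allows shared subjects. Lin and Sullivan (2009) combine local estimates by generalized least squares, using known overlap counts. Multiple-frame methods (Hartley, 1962; Saegusa, 2019) reweight records using knowledge of the sources to which each unit belongs. Neither kind of knowledge is assumed here.

The third studies compressed correlated sources. For finite alphabets at zero communication rate, Amari (1989) and Han and Amari (1998) obtain the information by projecting the score on additive functions. The form of our bound comes from that work. To our knowledge, earlier converses of this form at the $N^{-1/2}$ scale concern non-interactive, permutation-invariant encoders; see Watanabe (2018) for testing. Such encoders cannot use identifiers to look for shared patients. Our main tool against general protocols is an inequality of Hadar et al. (2019) for correlated bits.

We make three contributions. First, Theorem 1 extends the conclusion of Theorem 1 of Xiong et al. to dependent data sets. It assumes regular, correctly specified outcome models, uses one upload, and recovers their limit when nobody is shared.

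Second, Theorem 2 gives convolution and local minimax bounds for all interactive protocols with $o(N)$ bits, under a positivity condition or slowly vanishing record loss. With exogenous covariates and membership, our estimator attains these bounds. This yields a necessary and sufficient condition for pooled efficiency.

Third, Theorem 3 evaluates the bound for duplicated records. Federation costs at most a factor $(D+1)^2/(4D)$ in variance. Our estimator can also beat the best linear combination of local MLEs by this factor.

Section 2 sets out the model, Section 3 the estimators and Section 4 the results. Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model, Assumptions, and Preliminaries

### 2.1 Model Setup

There are $D\ge2$ data sets, or sites, with $D$ fixed. The population has $N$ individuals with identifiers $1,\dots,N$. Individual $i$ has a tuple $O_i=(O_i^{(1)},\dots,O_i^{(D)})$, and the tuples are i.i.d.

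If the individual appears at site $k$, then $O^{(k)}=(U^{(k)},Y^{(k)})$. Here $Y^{(k)}$ is the outcome, and $U^{(k)}=(X^{(k)},W^{(k)})$ holds a covariate vector and a binary treatment. Otherwise $O^{(k)}=U^{(k)}=\varnothing$. Let $s_k$ indicate presence at site $k$, and suppose $\mathbb E s_k>0$.

A site sees only its own records and their identifiers. If $\sum_ks_k\le1$, conditioning on the site sizes gives the sampling model of Xiong et al.

The parameter $\beta\in\mathbb R^p$ has true value $\beta_0$. The model at site $k$ may involve only a subvector of $\beta$, so coefficients may be shared or site-specific. Local vectors and matrices are padded with zeros.

**Assumption 1 (Parametric Outcome Models).** *At site $k$, the outcome has conditional density $f_k(y\mid u,\beta)$ with respect to a measure $dy$. It is twice continuously differentiable in $\beta$ on a ball $\mathcal B$ around $\beta_0$, and*
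$$\sup_u\int\sup_{\beta\in\mathcal B}\big(\|\partial_\beta f_k\|+\|\partial^2_\beta f_k\|\big)\,dy<\infty .$$
*The site has an estimator $\hat\beta^{(k)}$ of its subvector, such as its MLE, that is root-$n$ consistent on $n$ i.i.d. records from that site.*

**Assumption 2 (Regular Joint Law).** *The law $P=P_{\beta_0}$ of a tuple belongs to a family $(P_\beta)$ that is differentiable in quadratic mean at $\beta_0$, with score $\ell$. Under $P_\beta$, site $k$ has outcome density $f_k(\cdot\mid\cdot,\beta)$, and the law of $U^{(k)}$ is free of $\beta$. With site scores $\ell_k=\mathbb E[\ell\mid O^{(k)}]$ and $\mathcal I_k=\mathbb E\ell_k\ell_k^\top$, the matrix $\sum_k\mathcal I_k$ is positive definite.*

The analyst knows the models $f_k$ but not the joint family. The derivative bound holds for logistic, Poisson and Gaussian regression with bounded covariates.

### 2.2 Protocols and Record Loss

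In a *$B$-bit protocol*, the sites and a coordinator post messages over any number of rounds, using shared random coins. For each value of the coins there are at most $2^B$ transcripts. The output is a function of the coins and the transcript.

We allow a few records to be missing. At *loss rate* $\varepsilon_N$, each individual is selected independently with probability $\varepsilon_N$, and each record of a selected individual is deleted independently with probability $1/2$. Throughout, $\varepsilon_N\to0$, and $\varepsilon_N=0$ is permitted unless stated otherwise.

For $T\subseteq[D]=\{1,\dots,D\}$, let $o_T$ be the tuple $o$ with its records outside $T$ deleted. Let $P_T$ be the law of $O_T$, and put $P^\downarrow=2^{-D}\sum_TP_T$. The observed tuple $\tilde O$ has law
$$P_N=(1-\varepsilon_N)P+\varepsilon_NP^\downarrow .$$

### 2.3 Conditions on Shared Records

The following conditions are imposed only where named.

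**Condition 1 (Exogenous Covariates and Membership).** *Under $P_\beta$, the law of $\mathbf U=(U^{(1)},\dots,U^{(D)})$ is free of $\beta$. When $s_k=1$, the density of $Y^{(k)}$ given $\mathbf U$ is $f_k(\cdot\mid U^{(k)},\beta)$.*

The outcomes of one patient may still be dependent given $\mathbf U$.

**Condition 2 (Duplicated Records).** *Each individual has one record $(U,Y)$, held by the sites in a random set $S\subseteq[D]$. The law of $(U,S)$ is free of $\beta$, and $Y$ has density $f(\cdot\mid U,\beta)$ given $(U,S)$.*

Condition 2 implies Condition 1. Membership may depend on covariates and treatment.

**Condition 3 (Positivity of Partial Records).** *$P\ge c_0P^\downarrow$ for some $c_0\in(0,1)$.*

Under Condition 2, this holds if every subset of $[D]$, including the empty set, has probability at least $c_0$ given $U$.

### 2.4 Three Information Matrices

Let $\mathcal A$ be the closure in $L^2(P)$ of the sums $\sum_ka_k(O^{(k)})$ with square-integrable terms. Put
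$$\mathcal H_k=\{a(O^{(k)})\in L^2(P):\mathbb E[a\mid U^{(k)}]=0\},$$
and let $\mathcal H$ be the closure of $\sum_k\mathcal H_k$. Write $\ell_{\rm fed}$ and $\ell_{\rm add}$ for the coordinatewise projections of $\ell$ on $\mathcal H$ and $\mathcal A$. The covariance matrices of $\ell_{\rm fed}$, $\ell_{\rm add}$ and $\ell$ satisfy
$$\mathcal I_{\rm fed}\preceq\mathcal I_{\rm add}\preceq\mathcal I_{\rm pool}.$$
The last is the Fisher information of the linked, individual-level data.

**Lemma 1.** *Under Assumptions 1 and 2, $\mathcal I_{\rm fed}$ is positive definite. If Condition 1 also holds, $\mathcal I_{\rm add}=\mathcal I_{\rm fed}$. If no patient is shared, all three matrices equal $\sum_k\mathcal I_k$.*

## 3 Federated Estimators

The sites share independent uniform signs $\xi_r(i)$, indexed by $r\le R$ and by identifier $i$. A patient therefore receives the same signs everywhere. Products of signed sums estimate covariances between sites without any identifier being sent. This is the sketch of Alon et al. (1999).

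### 3.1 Federated Estimator of the Outcome Model

For site $k$, fix functions $\varphi_{k1},\varphi_{k2},\dots$ of a record, bounded by one, whose span is dense in $L^2$ of every probability measure. An enumeration of the indicators of dyadic cubes will do. Define
$$m_{kj}(u,y;\beta)=\varphi_{kj}(u,y)-\int\varphi_{kj}(u,y')f_k(y'\mid u,\beta)\,dy',\qquad m_{kj}(\varnothing;\beta)=0 .$$
Let $m_k=(m_{kj})_{j\le J}$, where $J\to\infty$ and $J\le N^{1/11}$. Take $R=J^9$.

Evaluating $m_k$ and its derivative at $\hat\beta^{(k)}$, site $k$ uploads
$$\hat\Gamma_k=-\frac1N\sum_i\partial_\beta m_k(\tilde O_i^{(k)}),\qquad \hat b_k=\hat\Gamma_k\hat\beta^{(k)}+\frac1N\sum_im_k(\tilde O_i^{(k)}),$$
$$A_{kr}=\frac1{\sqrt N}\sum_i\xi_r(i)\,m_k(\tilde O_i^{(k)}),\qquad r\le R .$$
Each entry is clipped to $[-N,N]$ and rounded to a multiple of $1/N$. The coordinator stacks the blocks over $k$ into $\hat\Gamma$, $\hat b$ and $A_r$, and computes
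$$\hat\Omega=\frac1R\sum_rA_rA_r^\top,\quad \hat C=(\hat\Omega+J^{-1}I)^{-1}\hat\Gamma,\quad \hat{\mathcal I}=\hat C^\top\hat\Gamma,\quad \hat\beta^{\rm fed}=\hat{\mathcal I}^{-1}\hat C^\top\hat b .\tag{1}$$
If $\hat{\mathcal I}$ is singular, the estimate is set to zero.

This is a linearized generalized method of moments estimator (Hansen, 1982), with a growing set of moments (Chamberlain, 1987) and a regularized weight matrix (Carrasco and Florens, 2000). It uses $O(J^{10}\log N)=o(N)$ bits, and $J$ may grow arbitrarily slowly. The exponents are not optimized.

### 3.2 Federated Estimator of the Average Treatment Effect

Put $\tau_k(x,\beta)=\int y\{f_k(y\mid x,1,\beta)-f_k(y\mid x,0,\beta)\}\,dy$ and $\bar s=\sum_k\mathbb Es_k$, and define
$$\tau(\beta)=\bar s^{-1}\sum_k\mathbb E[s_k\tau_k(X^{(k)},\beta)] .$$
Under unconfoundedness and treatment overlap at each site, $\tau(\beta_0)$ is the size-weighted average treatment effect of Xiong et al. It counts records rather than distinct patients.

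The estimator $\hat\tau^{\rm fed}$ averages
$$\tau_k(X,\hat\beta^{(k)})+\partial_\beta\tau_k(X,\hat\beta^{(k)})(\hat\beta^{\rm fed}-\hat\beta^{(k)})$$
over all observed records. It requires $O(p)$ more numbers in the same upload.

### 3.3 Federated IPW-MLE and AIPW

Stack all local and federated quantities in an estimator of Xiong et al. into a vector $\vartheta$. The estimator then solves a system
$$\sum_i\Psi(O_i,\hat\vartheta)=0,\qquad \Psi(O,\vartheta)=\sum_k\psi_k(O^{(k)},\vartheta),\qquad\psi_k(\varnothing,\vartheta)=0 .\tag{2}$$
For example, Hessian weighting contributes the component $\partial^2_\beta\log f_k(Y\mid U,\beta^{(k)})(\beta^{\rm fed}-\beta^{(k)})$ to $\psi_k$. Sample size weighting contributes $\tau^{\rm fed}-\tau^{(k)}$.

We retain these point estimators and change the variance. After receiving $\hat\vartheta$, site $k$ returns its Jacobian and the sums $N^{-1/2}\sum_i\xi_r(i)\psi_k(O_i^{(k)},\hat\vartheta)$. Let $Z_r$ be the total of these sums over sites, and set
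$$\hat M=\frac1N\sum_i\partial_\vartheta\Psi(O_i,\hat\vartheta),\qquad \hat V=\hat M^{-1}\Big(\frac1R\sum_rZ_rZ_r^\top\Big)\hat M^{-\top}.$$

## 4 Asymptotic Results

Write $\beta_{N,t}=\beta_0+t/\sqrt N$ for $t\in\mathbb R^p$.

### 4.1 Estimation of the Outcome Model

**Theorem 1 (Federated Estimation with Shared Patients).** *Suppose Assumptions 1 and 2 hold. For every loss rate $\varepsilon_N\to0$, the estimator (1) satisfies, under $P$,*
$$\sqrt N(\hat\beta^{\rm fed}-\beta_0)=\mathcal I_{\rm fed}^{-1}\frac1{\sqrt N}\sum_i\ell_{\rm fed}(O_i)+o_p(1),\qquad\hat{\mathcal I}\xrightarrow{p}\mathcal I_{\rm fed}.\tag{3}$$
*Consequently,*
$$\sqrt N\,\hat{\mathcal I}^{1/2}(\hat\beta^{\rm fed}-\beta_0)\xrightarrow{d}\mathcal N(0,I_p).$$
*For every $t$, $\sqrt N(\hat\beta^{\rm fed}-\beta_{N,t})\xrightarrow{d}\mathcal N(0,\mathcal I_{\rm fed}^{-1})$ under $P_{\beta_{N,t}}$.*

Without shared patients, Lemma 1 gives the pooled limit of Xiong et al. for correctly specified models, stable or unstable. With shared patients, $\mathcal I_{\rm fed}$ can be smaller than $\mathcal I_{\rm pool}$. We next ask whether another protocol could close the gap.

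### 4.2 The Efficiency Bound

The next theorem uses no regression structure, and the protocol may know the whole joint family.

**Theorem 2 (Lower Bound for Sublinear Communication).** *Let $(P_\beta)$ be any family of tuple laws that is differentiable in quadratic mean at $\beta_0$, with $\mathcal I_{\rm add}$ nonsingular. Let $B_N=o(N)$. There is a sequence $\varepsilon^*_N\to0$, depending only on the family, $\beta_0$ and $(B_N)$, for which the conclusions below hold in each of two cases:*

*(a) $\varepsilon_N\to0$ and $\varepsilon_N\ge\varepsilon_N^*$ for all large $N$;*

*(b) $\varepsilon_N=0$ and Condition 3 holds.*

*Let $\chi$ be a real function, differentiable at $\beta_0$ with gradient $\dot\chi$, and put $\sigma^2=\dot\chi^\top\mathcal I_{\rm add}^{-1}\dot\chi$. Let $\hat\chi_N$ be the output of any $B_N$-bit protocol. For every bounded, continuous, even loss $\Lambda\ge0$ that is nondecreasing on $[0,\infty)$,*
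$$\sup_t\limsup_{N\to\infty}\mathbb E_{\beta_{N,t}}\Lambda\big(\sqrt N\{\hat\chi_N-\chi(\beta_{N,t})\}\big)\ge\int\Lambda\,d\mathcal N(0,\sigma^2).$$
*If $\sqrt N\{\hat\chi_N-\chi(\beta_{N,t})\}$ has the same limit law under $P_{\beta_{N,t}}$ for all $t$, that law is the convolution of $\mathcal N(0,\sigma^2)$ with a probability measure.*

Call an estimator *regular* if its centered and scaled limit law is the same for all $t$ and all loss rates $\varepsilon_N\to0$. Case (a) applies to every regular estimator, with no positivity condition. The estimator (1) is regular.

**Corollary 1 (When Pooled Efficiency Is Possible).** *Under Assumptions 1 and 2 and Condition 1, the least asymptotic covariance of a regular $o(N)$-bit estimator of $\beta$ is $\mathcal I_{\rm fed}^{-1}$. One upload attains it. Such an estimator can have the pooled limit $\mathcal N(0,\mathcal I_{\rm pool}^{-1})$ if and only if every coordinate of $\ell$ belongs to $\mathcal H$.*

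For the treatment effect, let $\dot\tau$ be the gradient of $\tau$ at $\beta_0$, and put $\zeta=\bar s^{-1}\sum_ks_k\{\tau_k(X^{(k)},\beta_0)-\tau(\beta_0)\}$.

**Corollary 2 (Average Treatment Effect).** *In the setting of Corollary 1, suppose each $\tau_k$ and its first two $\beta$-derivatives are uniformly bounded on $\mathcal B$. Then*
$$\sqrt N\{\hat\tau^{\rm fed}-\tau(\beta_0)\}\xrightarrow{d}\mathcal N\big(0,\ \mathbb E\zeta^2+\dot\tau^\top\mathcal I_{\rm fed}^{-1}\dot\tau\big).$$
*This variance is the least possible for $o(N)$-bit estimators that are regular in the family $(1+v\zeta)P_\beta$. The extra parameter $v$ perturbs the covariate law.*

### 4.3 Duplicated Records

Under Condition 2, let $\dot\ell=\partial_\beta\log f(Y\mid U,\beta_0)$, $\mathcal I(u)=\mathbb E[\dot\ell\dot\ell^\top\mid U=u]$ and $s=(s_1,\dots,s_D)^\top$. Define
$$\kappa(u)=1-\min_{h\in\mathbb R^D}\mathbb E[(1-h^\top s)^2\mid U=u,\ S\neq\emptyset].$$
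Thus $\kappa(u)$ measures how nearly site weights can give every patient a total weight of one.

**Theorem 3 (Exact Cost of Duplication).** *Under Assumptions 1 and 2 and Condition 2,*
$$\mathcal I_{\rm pool}=\mathbb E[1_{S\ne\emptyset}\,\mathcal I(U)],\qquad\mathcal I_{\rm fed}=\mathbb E[1_{S\ne\emptyset}\,\kappa(U)\mathcal I(U)].$$
*Moreover,*
$$\mathcal I_{\rm pool}^{-1}\preceq\mathcal I_{\rm fed}^{-1}\preceq\frac{(D+1)^2}{4D}\,\mathcal I_{\rm pool}^{-1}.$$
*The first inequality is an equality if and only if $\kappa(U)=1$ almost surely on $\{S\neq\emptyset,\ \mathcal I(U)\ne0\}$. The second is an equality when $S$ is independent of $U$ and uniform on $\{1\},\dots,\{D\},[D]$.*

Here $\mathcal I_{\rm pool}$ is the information of the de-duplicated likelihood. For two sites, the worst-case variance ratio is $9/8$.

### 4.4 IPW-MLE and AIPW Estimation

The last result allows misspecified models. It is the usual cluster sandwich formula (Liang and Zeger, 1986), computed by sketching.

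**Proposition 1.** *Let $\varepsilon_N=0$ and $R\to\infty$. Suppose the solution of (2) converges in probability to $\vartheta^*$, with $\mathbb E\Psi(O,\vartheta^*)=0$ and $M=\mathbb E\partial_\vartheta\Psi(O,\vartheta^*)$ nonsingular. Suppose each $\psi_k$ is continuously differentiable near $\vartheta^*$, where it and its derivative have a square-integrable envelope. Then $\sqrt N(\hat\vartheta-\vartheta^*)\xrightarrow{d}\mathcal N(0,V)$ and $\hat V\xrightarrow{p}V$, where*
$$V=M^{-1}\Big(\sum_{j,k}\mathbb E\,\psi_j(O^{(j)},\vartheta^*)\psi_k(O^{(k)},\vartheta^*)^\top\Big)M^{-\top}.$$

The equation defining $\vartheta^*$ involves only the marginal law of each site. Sharing therefore leaves any double robustness of that limit intact. It adds the terms with $j\ne k$ to the variance.

## 5 Examples

**Undercoverage.** Take the extremal design of Theorem 3, where $\mathbb E|S|=2D/(D+1)$ and $\mathbb E|S|^2=D$. Hessian weighting has influence function $|S|\,\mathcal I_{\rm pool}^{-1}\dot\ell/\mathbb E|S|$. The variance computed under independence converges to $\mathcal I_{\rm pool}^{-1}/\mathbb E|S|$, which is too small by the factor $(D+1)/2$. For $D=2$, the limiting coverage is $2\Phi(1.96/\sqrt{1.5})-1\approx0.89$.

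**Gain over linear combinations.** Keep the same design, and add a recorded binary covariate that equals $1_{S=[D]}$ and does not enter the outcome model. It could be a plan type whose members are reported to every database.

The local MLEs are unchanged. By symmetry, their best linear combination is their average, with covariance $\frac{(D+1)^2}{4D}\mathcal I_{\rm pool}^{-1}$. Now take $h_k=1/D$ when the new covariate is one, and $h_k=1$ otherwise. This gives $\kappa\equiv1$, so the estimator (1) attains $\mathcal I_{\rm pool}^{-1}$. It need not be told what the covariate means.

## 6 Conclusion

Under regular parametric outcome models, federated inference from one upload remains possible when data sets share patients. With exogenous covariates and membership, that upload is as efficient as any regular protocol with sublinear communication, even when pooled efficiency is out of reach.

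The results keep $D$ and $p$ fixed and require a common identifier. They give no formal privacy guarantee, and finite-sample performance is not studied. For IPW-MLE and AIPW we prove valid inference but not optimality.

## Appendix A Proofs

Norms and inner products of functions are those of $L^2(P)$. We use the standard fact that differentiability in quadratic mean gives
$$\partial_\beta\,\mathbb E_\beta a(O)\big|_{\beta_0}=\mathbb E[a\,\ell^\top]\quad\text{for bounded }a.\tag{4}$$

### A.1 Proof of Lemma 1

The law of $U^{(k)}$ is free of $\beta$, so (4) gives $\mathbb E[\ell\mid U^{(k)}]=0$. Hence $\ell_k$ is the projection of $\ell$ on $\mathcal H_k\subseteq\mathcal H$. It follows that $\mathcal I_{\rm fed}\succeq\mathcal I_k$ for every $k$, and so $\mathcal I_{\rm fed}\succeq D^{-1}\sum_k\mathcal I_k\succ0$.

Under Condition 1, both $\ell$ and every element of $\mathcal H$ have mean zero given $\mathbf U$. Thus $\ell-\ell_{\rm fed}$ is orthogonal to $\mathcal H_k$ and to all functions of $U^{(k)}$. Together these span the functions of $O^{(k)}$, so $\ell_{\rm add}=\ell_{\rm fed}$.

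If nobody is shared, $O^{(k)}$ determines $O$ on $\{s_k=1\}$, so $\ell=\ell_k$ there. Therefore $\ell-\sum_k\ell_k$ vanishes except possibly at the empty tuple. It has mean zero, so it vanishes almost surely. The $\ell_k$ have disjoint supports, which gives the last claim. ∎

### A.2 Proof of Theorem 1

Write $\varepsilon=\varepsilon_N$, and let $m(o)\in\mathbb R^{DJ}$ stack the moments at $\beta_0$. Define
$$\Omega_N=\mathbb E\,m(\tilde O)m(\tilde O)^\top,\quad\Gamma_N=-\mathbb E\,\partial_\beta m(\tilde O),\quad C_N=(\Omega_N+J^{-1}I)^{-1}\Gamma_N .$$
Each record survives with probability $1-\varepsilon/2$, independently of $O$. In particular $\mathbb Em(\tilde O)=0$.

The difference $m_k(\cdot\,;\beta_0)-m_k(\cdot\,;\beta)$ depends only on $U^{(k)}$, whose law is free of $\beta$. Hence $\mathbb E_\beta m(O;\beta_0)=\mathbb E[m(O;\beta_0)-m(O;\beta)]$. Differentiating and using (4) gives
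$$\Gamma_N=(1-\varepsilon/2)\,\mathbb E[m(O)\ell^\top]=(1-\varepsilon/2)\,\mathbb E[m(O)\ell_{\rm fed}^\top].\tag{5}$$

*Step 1: the population weights recover $\ell_{\rm fed}$.* Fix a coordinate $z$ of $\ell_{\rm fed}$, and let $c_N$ be the corresponding column of $C_N$. Put $\alpha_N=(1-\varepsilon/2)/(1-\varepsilon)$. By (5) and completion of the square, $c_N$ minimizes
$$Q_N(c)=(1-\varepsilon)\|c^\top m-\alpha_Nz\|^2+\varepsilon\int(c^\top m)^2dP^\downarrow+|c|^2/J .$$
For a fixed, finitely supported array $c$, we have $Q_N(c)\to\|c^\top m-z\|^2$. The $m_{kj}$ are the projections on $\mathcal H_k$ of a set with dense span, so together they span a dense subspace of $\mathcal H$. Hence $Q_N(c_N)\to0$.

Conditioning on whether the individual is selected for loss gives
$$\mathbb E\{c_N^\top m(\tilde O)-z(O)\}^2\le\|c_N^\top m-z\|^2+2\varepsilon\int(c_N^\top m)^2dP^\downarrow+2\varepsilon\|z\|^2\to0 .$$
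Both variables on the left have mean zero. With $\bar m=N^{-1}\sum_im(\tilde O_i)$, it follows from this and (5) that
$$\sqrt N\,C_N^\top\bar m=\frac1{\sqrt N}\sum_i\ell_{\rm fed}(O_i)+o_p(1),\qquad C_N^\top\Gamma_N\to\mathcal I_{\rm fed}.\tag{6}$$

*Step 2: errors in the summaries.* By Assumption 1, the $m_{kj}$ and their first two derivatives are bounded on $\mathcal B$, uniformly in $j$. The observed records at a site are i.i.d. given their number, which is of order $N$. So the local estimators have error $O_p(N^{-1/2})$. Taylor's theorem and Chebyshev's inequality give
$$|\hat b-\hat\Gamma\beta_0-\bar m|=O_p(\sqrt J/N),\qquad|\bar m|+\|\hat\Gamma-\Gamma_N\|=O_p(\sqrt{J/N}).\tag{7}$$

For fixed vectors $x,y$ and independent uniform signs $\xi$,
$$\mathbb E[(\xi^\top x)(\xi^\top y)]=x^\top y,\qquad\operatorname{Var}[(\xi^\top x)(\xi^\top y)]\le2|x|^2|y|^2.\tag{8}$$
Apply (8) to each entry of $\hat\Omega$, conditionally on the data. Since $R\le N$,
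$$\|\hat\Omega-\Omega_N\|=O_p(J/\sqrt R+J/\sqrt N)=O_p(J/\sqrt R).$$
Clipping is inactive with probability tending to one. Rounding changes entries of $\hat b$ and $\hat\Gamma$ by at most $1/N$, and entries of $\hat\Omega$ by $O(N^{-1/2})$. It therefore preserves these bounds.

*Step 3: conclusion.* Both regularized inverses have norm at most $J$, and $\|\Gamma_N\|=O(\sqrt J)$. Thus $\|\hat C\|=O_p(J^{3/2})$ and
$$\|\hat C-C_N\|\le J\|\hat\Gamma-\Gamma_N\|+J^2\|\hat\Omega-\Omega_N\|\,\|\Gamma_N\|=O_p(J^{7/2}/\sqrt R)=O_p(1/J).$$
Combining this with (7),
$$\sqrt N\,\hat C^\top(\hat b-\hat\Gamma\beta_0)=\sqrt N\,C_N^\top\bar m+O_p(J^{-1/2}+J^2/\sqrt N).$$
The difference $\hat{\mathcal I}-C_N^\top\Gamma_N$ obeys the same error bound. Now (6) proves (3), and the central limit theorem gives normality.

Finally, $\mathbb E[\mathcal I_{\rm fed}^{-1}\ell_{\rm fed}\ell^\top]=I_p$. The coins and deletions have laws free of $\beta$, so Le Cam's third lemma gives the limit under $\beta_{N,t}$. ∎

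### A.3 A Communication Lemma

We use the following result of Hadar et al. (2019, Eq. (10) of the arXiv version, a consequence of their Theorems 4 and 5).

**Lemma 2 (Hadar et al.).** *Let $(a_i,b_i)_{i\le N}$ be i.i.d. pairs of uniform signs with correlation $\rho$. One party holds the $a_i$ and another holds the $b_i$. For an interactive protocol with at most $2^B$ transcripts, let $\Pi_\rho$ be the law of the transcript. Then $\mathrm{KL}(\Pi_\rho\|\Pi_0)\le\rho^2B$, in bits.*

By Pinsker's inequality, the total variation distance is at most $|\rho|\sqrt B$. Conditioning on shared coins extends this bound to the joint law of coins and transcript.

Define a signed measure on the subsets of $[D]$ by
$$\gamma=\delta_{[D]}-\sum_{k}\delta_{\{k\}}+(D-1)\delta_\emptyset .$$
It has total mass zero and gives mass zero to each event $\{k\in T\}$.

**Lemma 3.** *Let $T_1,\dots,T_N$ be independent subsets of $[D]$, and let site $k$ observe which of them contain $k$. Compare the case where every $T_i$ is uniform with the case where $T_i$ has probability mass function $2^{-D}+c_i\gamma$, for constants $|c_i|\le\bar c$. For any $B$-bit protocol with $B\ge1$, the two laws of coins and transcript are within total variation $D2^{D+1}\bar c\sqrt B$.*

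*Proof.* We may assume $0<\bar c\le2^{-D-1}/D$, since otherwise the claim is trivial. Telescoping gives
$$\gamma=\sum_{k=2}^D\gamma_k,\qquad\gamma_k=\delta_{[k]}-\delta_{[k-1]}-\delta_{\{k\}}+\delta_\emptyset .$$
Add the terms $c_i\gamma_k$ for one $k$ at a time. Every intermediate mass function $q_i$ is at least $2^{-D-1}$.

Consider step $k$. Let $\nu$ be uniform on the four sets in $\gamma_k$. Put $\rho=2^{D+1}\bar c$ and $\lambda_i=4|c_i|/\rho\le2^{1-D}$. Since $\lambda_i\nu\le q_i$, there is a probability measure $r_i$ such that
$$q_i=(1-\lambda_i)r_i+\lambda_i\nu,\qquad q_i+c_i\gamma_k=(1-\lambda_i)r_i+\lambda_i\big(\nu+\operatorname{sgn}(c_i)\rho\gamma_k/4\big).$$

Let the first party of Lemma 2 simulate sites $1,\dots,k-1$, and the second party the rest. With probability $1-\lambda_i$, decided by shared coins, they draw $T_i$ publicly from $r_i$. Otherwise $T_i$ includes the block $[k-1]$ if $\operatorname{sgn}(c_i)a_i=1$, includes $k$ if $b_i=1$, and has no other elements.

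Correlation zero produces $q_i$, and correlation $\rho$ produces $q_i+c_i\gamma_k$. The step therefore changes the law of coins and transcript by at most $\rho\sqrt B$. Sum over the $D-1$ steps. ∎

Hadar et al. also use shared coins to move the base point of a correlation problem.

### A.4 Proof of Theorem 2

Let $g=\ell-\ell_{\rm add}$, so that $\mathbb E[g\mid O^{(k)}]=0$ for every $k$. We show that this part of the score has no effect on the limit law of the output. Define
$$B'_N=B_N+\lceil\sqrt N\rceil,\qquad K_N=(N/B'_N)^{1/8},\qquad g_N=g1_{|g|\le K_N}-\mathbb E[g1_{|g|\le K_N}].$$
Then $K_N\to\infty$ and $\eta_N=\|g_N-g\|\to0$. Set $\varepsilon_N^*=\max(1/K_N,\eta_N)$.

Let $e=\varepsilon_N$ in case (a) and $e=c_0$ in case (b). In both cases $P_N\ge eP^\downarrow$, and $e\ge\varepsilon_N^*$ for large $N$. Fix $t$, and write $G=t^\top g$ and $G_N=t^\top g_N$.

*Step 1: a perturbation that protocols cannot detect.* Write $P_N=(1-e)P'+eP^\downarrow$ for a probability measure $P'$. An observed tuple can be generated as follows. With probability $1-e$, draw it from $P'$. Otherwise draw $o\sim P$ and a uniform set $T$, and output $o_T$.

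Define $P_N^+$ by changing only the conditional law of $T$, to
$$2^{-D}+\frac{G_N(o)}{e\sqrt N}\,\gamma .$$
The coefficient is at most $2|t|K_N^2/\sqrt N=o(1)$ in absolute value, so this is a probability law for large $N$.

Generate $N$ tuples in either way, and condition on everything except the sets $T$ and the protocol's coins. The conditioning variables have the same law in both cases. Given them, site $k$ can construct its data from its membership in the sets. By Lemma 3, for every $B'_N$-bit protocol, the two laws of coins and transcript are within
$$O\big(K_N^2\sqrt{B_N'/N}\big)=O(K_N^{-2})\to0 .\tag{9}$$

*Step 2: its likelihood ratio.* Put $r_k=\mathbb E[G_N\mid O^{(k)}]=\mathbb E[G_N-G\mid O^{(k)}]$. Because $\mathbb EG_N=0$, the term $\delta_\emptyset$ in $\gamma$ contributes nothing, and
$$P_N^+=P_N+N^{-1/2}\Big(G_NP-\sum_kr_kP_{\{k\}}\Big).$$
Thus $dP_N^+/dP_N=1+a_N/\sqrt N$, where
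$$a_N=G_Np_N-\sum_kr_k\frac{dP_{\{k\}}}{dP_N},\qquad p_N=\frac{dP}{dP_N}.$$
For large $N$ we have $p_N\le2$ and $dP_{\{k\}}/dP_N\le2^D/e$. Hence $\sup|a_N|=O(K_N^2)=o(\sqrt N)$.

We claim that
$$\mathbb E\{a_N(\tilde O)-G(O)\}^2\to0 .\tag{10}$$
Each term in the sum over $k$ has second moment under $P_N$ at most
$$2^D\|r_k\|^2/e\le2^D|t|^2\eta_N^2/e\le2^D|t|^2\eta_N\to0 .$$
In case (b), $p_N=1$ and $\tilde O=O$, so (10) follows.

In case (a), $\int|p_N-1|\,dP_N\le2e$ and $P\le2P_N$, so $p_N\to1$ in $P$-probability. Using $eP^\downarrow=P_N-(1-e)P$,
$$\mathbb E\{(G_Np_N)(\tilde O)-G(O)\}^2\le\|G_Np_N-G\|^2+2\int G_N^2p_N\{1-(1-e)p_N\}\,dP+2e\|G\|^2 .$$
The right side tends to zero because $G_N\to G$ in $L^2(P)$, $e\to0$, and $p_N$ is bounded and tends to one. This proves (10).

Let $L_N=\prod_i\{1+a_N(\tilde O_i)/\sqrt N\}$. Both variables in (10) have mean zero. Expanding the logarithm gives
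$$\log L_N=\frac1{\sqrt N}\sum_iG(O_i)-\tfrac12\|G\|^2+o_p(1).\tag{11}$$
Also $\mathbb EL_N^2=\{1+\mathbb Ea_N(\tilde O)^2/N\}^N=O(1)$. By (9),
$$\mathbb E[F_N(L_N-1)]\to0\tag{12}$$
for all uniformly bounded outputs $F_N$ of $B_N'$-bit protocols.

*Step 3: adjoining the additive score.* Put
$$\hat t_N=\sqrt N\{\hat\chi_N-\chi(\beta_0)\},\quad\Delta_{1N}=\frac1{\sqrt N}\sum_i\ell_{\rm add}(O_i),\quad\Delta_{2N}=\frac1{\sqrt N}\sum_ig(O_i).$$
Along a subsequence that does not depend on $t$, these converge jointly in law under $P$ to $(\hat t,\Delta_1,\Delta_2)$, with $\hat t\in[-\infty,\infty]$ and $\Delta_1\sim\mathcal N(0,\mathcal I_{\rm add})$.

Fix a vector $w=\sum_kw_k(O^{(k)})$ with centered, square-integrable terms. After the protocol ends, let site $k$ send
$$N^{-1/2}\sum_i\{w_k(\tilde O_i^{(k)})-\mathbb Ew_k(\tilde O^{(k)})\},$$
clipped and rounded as in Section 3.1. This adds $O(\log N)$ bits, so the total is at most $B_N'$ for large $N$. Since $\mathbb E|w_k(\tilde O^{(k)})-w_k(O^{(k)})|^2=O(\varepsilon_N)$, the sum $H_N$ of these messages equals $N^{-1/2}\sum_iw(O_i)+o_p(1)$.

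Let $F$ be continuous on $[-\infty,\infty]$, and let $x\in\mathbb R^p$. Apply (12) to $F(\hat t_N)\exp(\mathrm ix^\top H_N)$. By the Cauchy–Schwarz inequality and $\mathbb EL_N^2=O(1)$,
$$\limsup_N\big|\mathbb E[F(\hat t_N)\exp(\mathrm ix^\top\Delta_{1N})(L_N-1)]\big|\le C\|w-\ell_{\rm add}\|,$$
where $C$ does not depend on $w$. The right side can be made arbitrarily small.

The $L_N$ are uniformly integrable, so (11) lets us pass to the limit along the subsequence. As $F$ and $x$ are arbitrary,
$$\mathbb E\big[\exp\big(t^\top\Delta_2-\tfrac12\|t^\top g\|^2\big)\,\big|\,\hat t,\Delta_1\big]=1 .\tag{13}$$

*Step 4: the limit experiment.* By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the log likelihood ratio of $\beta_{N,t}$ to $\beta_0$ is
$$t^\top(\Delta_{1N}+\Delta_{2N})-\tfrac12t^\top\mathcal I_{\rm add}t-\tfrac12\|t^\top g\|^2+o_p(1).$$
Le Cam's third lemma and (13) give, along the subsequence,
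$$\mathbb E_{\beta_{N,t}}F(\hat t_N)\to\mathbb E\big[F(\hat t)\exp\big(t^\top\Delta_1-\tfrac12t^\top\mathcal I_{\rm add}t\big)\big].$$
The limit laws are therefore those of a randomized estimator based on one observation from $\mathcal N(t,\mathcal I_{\rm add}^{-1})$. The randomization is the conditional law of $\hat t$ given $\Delta_1$. Also $\sqrt N\{\chi(\beta_{N,t})-\chi(\beta_0)\}\to\dot\chi^\top t$.

In this Gaussian experiment, every randomized estimator of $\dot\chi^\top t$ has maximal risk at least $\int\Lambda\,d\mathcal N(0,\sigma^2)$. If its error law is free of $t$, that law has $\mathcal N(0,\sigma^2)$ as a convolution factor. These are Propositions 8.6 and 8.4 of van der Vaart (1998).

For the risk bound, infinite values of $\hat t$ may be replaced by zero without increasing the loss. For the convolution statement, $\hat t$ is finite by hypothesis. Both conclusions follow. ∎

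### A.5 Proof of Corollaries 1 and 2

For Corollary 1, apply case (a) of Theorem 2 to each linear function of $\beta$, and use Lemma 1. Theorem 1 gives attainment. Finally, $\mathcal I_{\rm pool}-\mathcal I_{\rm fed}$ is the covariance of $\ell-\ell_{\rm fed}$, so it vanishes exactly when $\ell=\ell_{\rm fed}$.

For Corollary 2, each term averaged in $\hat\tau^{\rm fed}$ equals $\tau_k(X,\hat\beta^{\rm fed})+O_p(1/N)$, uniformly in $X$. All records have the same survival probability, so $\mathbb E\zeta(\tilde O)=0$. Also $\mathbb E\{\zeta(\tilde O)-\zeta(O)\}^2\to0$, and the number of observed records is $N\{\bar s+o_p(1)\}$. Taylor's theorem and (3) give
$$\sqrt N\{\hat\tau^{\rm fed}-\tau(\beta_0)\}=\frac1{\sqrt N}\sum_i\{\zeta(O_i)+\dot\tau^\top\mathcal I_{\rm fed}^{-1}\ell_{\rm fed}(O_i)\}+o_p(1).$$
The two terms are orthogonal under Condition 1, which gives the limit.

The function $\zeta$ is bounded, centered, additive and determined by $\mathbf U$. The family $(1+v\zeta)P_\beta$ therefore has score $(\ell,\zeta)$ and additive information $\operatorname{diag}(\mathcal I_{\rm fed},\mathbb E\zeta^2)$. The treatment effect has gradient $(\dot\tau,\mathbb E\zeta^2)$ in $(\beta,v)$. Theorem 2 gives the stated lower bound; if $\zeta=0$, omit $v$. The covariance of the influence function with the score equals this gradient, so $\hat\tau^{\rm fed}$ is regular by Le Cam's third lemma. ∎

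### A.6 Proof of Theorem 3

Under Condition 2, $\ell=1_{S\ne\emptyset}\dot\ell$, which gives $\mathcal I_{\rm pool}$. Write $\mathbb E_u$ for expectation given $U=u$ and $S\ne\emptyset$. Let $h(u)=(\mathbb E_uss^\top)^+\mathbb E_us$, where $+$ denotes the pseudoinverse. The normal equations give
$$\mathbb E_u[(1-h^\top s)s]=0,\qquad\mathbb E_u(h^\top s)^2=\kappa(u)\le1 .\tag{14}$$

Put $\ell^*=(h(U)^\top s)\dot\ell$. For each $n$, the coordinates of $1_{|h(U)|\le n}\ell^*$ belong to $\sum_k\mathcal H_k$. They converge in $L^2$ by (14), so the coordinates of $\ell^*$ belong to $\mathcal H$.

Since $Y$ and $S$ are independent given $U$, (14) also shows that $\ell-\ell^*$ is orthogonal to every square-integrable $s_ka(U,Y)$. Hence $\ell_{\rm fed}=\ell^*$. This proves the formula for $\mathcal I_{\rm fed}$ and the first equality criterion.

The lower bound on $\kappa$ is a case of Kantorovich's inequality. Let $\mu=\mathbb E_u|S|$. Since $1\le|S|\le D$,
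$$\mathbb E_u|S|^2\le(D+1)\mu-D\le\frac{(D+1)^2}{4D}\mu^2 .$$
Restricting $h$ to equal coordinates gives $\kappa(u)\ge\mu^2/\mathbb E_u|S|^2\ge4D/(D+1)^2$. Integration and matrix inversion give the stated inequalities.

In the extremal design, symmetry and convexity show that equal coordinates are optimal. There $\mu=2D/(D+1)$ and $\mathbb E_u|S|^2=D$, so $\kappa\equiv4D/(D+1)^2$. ∎

### A.7 Proof of Proposition 1

The summands $\Psi(O_i,\vartheta)$ are i.i.d. across individuals. Expand (2) around $\vartheta^*$ and apply the uniform law of large numbers to the derivative. This gives $\hat M\xrightarrow{p}M$ and
$$\sqrt N(\hat\vartheta-\vartheta^*)=-M^{-1}\frac1{\sqrt N}\sum_i\Psi(O_i,\vartheta^*)+o_p(1),$$
which proves normality.

Because the signs are shared, $Z_r=N^{-1/2}\sum_i\xi_r(i)\Psi(O_i,\hat\vartheta)$. By (8), given the data, $R^{-1}\sum_rZ_rZ_r^\top$ has mean $N^{-1}\sum_i\Psi(O_i,\hat\vartheta)\Psi(O_i,\hat\vartheta)^\top$, and its entries have variance $O_p(1/R)$. By the envelope condition and consistency, that mean converges in probability to $\mathbb E\,\Psi(O,\vartheta^*)\Psi(O,\vartheta^*)^\top$. Hence $\hat V\xrightarrow{p}V$. ∎
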